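\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\KLinf}{\operatorname{KL_{inf}}}
\newcommand{\ft}{\widetilde{f}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

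\title{Short Proofs of the Dual Representation of\\ Minimum Divergence Under Integral Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smallest divergence from a distribution on $[0,1]^K$ to a class defined by integral constraints sets the difficulty of many sequential inference problems, and in practice it is computed through a dual formula. Shekhar and Agrawal (2026) obtain such formulas by discretizing the sample space, and their key result is an abstract theorem on passing to the limit. We give short, self-contained proofs of both the theorem and the formulas.

For the abstract theorem, the interchange of limit and supremum reduces to one two-sided inequality, which uses only one of the three regularity conditions originally imposed. The explicit formulas need no discretization at all. For relative entropy under a mean constraint, it is enough to set one gradient to zero. For $f$-divergences under continuous constraints, we read a density off the first-order condition of the dual and supply its missing mass with finitely many atoms. This argument needs no minimax theorem, no topology on measures, and no Lipschitz or interior-point hypothesis.
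\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Let $\calX=[0,1]^K$, and write $\calP(\calX)$ for the Borel probability measures on $\calX$. Given a divergence $D$, a continuous map $g:\calX\to\R^J$, and a nonempty closed convex set $\calC\subset\R^J$, this paper concerns the quantity
\begin{equation}\label{eq:primal}
I\equiv I(P,g,\calC)=\inf_{Q\in\calQ}D(P,Q),\qquad\text{where}\quad
\calQ=\{Q\in\calP(\calX):\E_Q[g(X)]\in\calC\}.
\end{equation}
We call the members of $\calQ$ \emph{feasible}, and set $\inf\emptyset=\infty$.

The basic example takes $D$ to be relative entropy and fixes the mean of $Q$ at a point $\mu\in(0,1)^K$. The resulting value, $\KLinf(P,\mu)$, is the best rate at which a sequential test can gather evidence against that mean when the data come from $P$. Tests attaining this rate evaluate $\KLinf$ at the empirical distribution. They can do so because of the identity
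\begin{equation}\label{eq:mean-dual}
\KLinf(P,\mu)=\sup_{\lambda\in\calL_\mu}\E_P[\log h_\lambda(X)],\qquad
h_\lambda(x)=1-\ip{\lambda}{x-\mu},\quad
\calL_\mu=\{\lambda\in\R^K:h_\lambda\ge0\text{ on }\calX\},
\end{equation}
which replaces a search over measures with a concave program in $K$ variables.

\citet{sa}, henceforth SA, develop a general method for proving identities of this kind. Their key result (SA, Theorem~3.6) says that duals of discretized versions of~\eqref{eq:primal} converge to a dual of~\eqref{eq:primal}. Discretization also gives them three explicit formulas: the identity~\eqref{eq:mean-dual} (SA, Theorem~2.5), its analog for $f$-divergences (SA, Theorem~2.7), and its analog for Lipschitz constraints (SA, Theorem~3.7). We give simpler proofs of all four results.

\subsection{Related Work and Overview of Our Results}

For $K=1$, the identity~\eqref{eq:mean-dual} and the discretization method are due to \citet{ht}. \citet[Appendix~D]{ghms} avoid discretization in that case, using Sion's minimax theorem and a variational formula for relative entropy. A second line of work applies Fenchel duality to convex integral functionals; see \citet{r71}, \citet{bl}, and \citet{cm}. The first two works explain the singular measures that appear on compact domains, and formulas like those below can be derived within this theory.

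The work closest to ours comes from the theory of e-variables. \citet{lrr-a} show that the reciprocal of a log-optimal e-variable is the density of a sub-probability measure that solves a relaxed primal problem. The e-variables of constrained hypotheses are described by \citet{clerico} and \citet{lrr-b}. \citet{rlrr} use minimax arguments to prove relative entropy duality for, among other cases, convex and weakly compact classes. \citet[Theorem~4.10]{ds} obtain a dual of $\KLinf$ for finitely many constraints, with no compactness or constraint qualification. These results allow much more general sample spaces than ours, and they already show that the hypotheses of SA can be relaxed for relative entropy. Our contribution is therefore the proofs, rather than the formulas.

\paragraph{Overview of our results.}
At a dual maximizer, the first-order condition suggests a primal solution. For~\eqref{eq:mean-dual} it is the measure with density $1/h_\lambda$ with respect to $P$, as in \citet{ht} and \citet{lrr-a}. The difficulty is that the maximizer may lie on the boundary, where this measure can have mass less than one. For the mean constraint, we remove the difficulty by giving a little mass to the vertices of the cube beforehand (Proposition~\ref{prop:mean}). This acts as a logarithmic barrier in the sense of \citet{fm}.

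For general $f$-divergences and constraints, we maximize the dual over compact subsets of its interior and add the missing mass afterwards (Theorem~\ref{thm:dual}). Truncating and then taking a limit is a familiar pattern from utility maximization \citep{ks}. Here the limit can be taken pointwise, by a compactness property of affine functions from \citet{geyer}; see also \citet{eg}. Beyond calculus, the proof uses only Fatou's lemma and one separating hyperplane in $\R^J$.

Finally, we prove the abstract theorem of SA (Theorem~\ref{thm:limit}). We keep their argument for the convergence of the primal values, and their device of shrinking the dual domain. Their three interchange lemmas (SA, Lemmas~C.3--C.5) are replaced by a single inequality, which also gives an error bound. None of our proofs invokes a result of SA.

\paragraph{Organization.}
Section~\ref{sec:warmup} proves~\eqref{eq:mean-dual}. Section~\ref{sec:dual} states the general explicit formula, and Section~\ref{sec:limit} states the abstract theorem. The three sections are logically independent. Appendix~\ref{app:background} collects background facts, and Appendices~\ref{app:dual} and~\ref{app:limit} contain the remaining proofs.

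\section{Warmup: The Mean-Constrained $\KLinf$}\label{sec:warmup}

Throughout the paper, we write the Lebesgue decomposition of $Q$ with respect to $P$ as $Q=WP+Q_\perp$, where $WP$ is the measure with density $W$. In this notation, $\KL(P,Q)=-\E_P[\log W]$.

\begin{proposition}\label{prop:mean}
The identity~\eqref{eq:mean-dual} holds for every $P\in\calP(\calX)$ and $\mu\in(0,1)^K$. The supremum may be restricted to the interior of $\calL_\mu$.
\end{proposition}

\begin{proof}
If $Q$ has mean $\mu$ and $\KL(P,Q)<\infty$, then Jensen's inequality gives, for $\lambda\in\calL_\mu$,
\[
\E_P[\log h_\lambda]-\KL(P,Q)=\E_P[\log(h_\lambda W)]\le\log\E_Q[h_\lambda]=0 .
\]
For the converse, fix $\epsilon\in(0,1)$ and let $P_\epsilon=(1-\epsilon)P+\epsilon U$, with $U$ uniform on $\{0,1\}^K$. The polytope $\calL_\mu$ is bounded because $\mu$ is interior, and on its boundary $h_\lambda$ vanishes at a vertex of the cube. Hence $\E_{P_\epsilon}[\log h_\lambda]$ tends to $-\infty$ at the boundary and has an interior maximizer $\lambda$. There $\min_\calX h_\lambda>0$, and the gradient vanishes:
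\[
\E_{P_\epsilon}\big[(X-\mu)/h_\lambda(X)\big]=0 .
\]
Since $1/h_\lambda=1+\ip{\lambda}{x-\mu}/h_\lambda$, the measure $Q=h_\lambda^{-1}P_\epsilon$ has mass one, and so it has mean $\mu$. As $Q\ge(1-\epsilon)h_\lambda^{-1}P$, we get $\KL(P,Q)\le\E_P[\log h_\lambda]-\log(1-\epsilon)$. Now let $\epsilon\downarrow0$.
\end{proof}

\begin{remark}
Theorem~2.5 of SA also describes $\KLinf(P,\mu)$ as a limit of discretized values, and this follows at once. Let $X\sim P$, and let $X_k\sim P_k$ satisfy $\E[X_k\mid X]=X$ and $\|X_k-X\|_\infty\le2^{-k}$. Then $\E[\log h_\lambda(X_k)]\le\E[\log h_\lambda(X)]$ on $\calL_\mu$ by Jensen's inequality. At interior $\lambda$, the left side converges to the right side by uniform continuity. Applying Proposition~\ref{prop:mean} to $P_k$ and $P$ gives $\KLinf(P_k,\mu)\to\KLinf(P,\mu)$.
\end{remark}

\section{The General Dual Representation}\label{sec:dual}

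We now allow general constraints and general $f$-divergences at the same time. Let $f:(0,\infty)\to\R$ be convex with $f(1)=0$, and put $b=\lim_{u\downarrow0}f(u)\in(-\infty,\infty]$. Define $\ft(w)=wf(1/w)$, extended to $w=0$ by its limit. Like SA, we assume that $\ft$ is strictly convex, but we do not need it to be differentiable. With the convention $\infty\cdot0=0$, set
\[
D_f(P,Q)=\E_P[\ft(W)]+b\,Q_\perp(\calX),\qquad\text{and}\qquad
\Phi(r)=\inf_{w\ge0}\{\ft(w)+rw\}.
\]
To each dual variable $\theta=(\lambda,\gamma)\in\R^J\times\R$ we attach
\[
h_\theta(x)=\gamma-\ip{\lambda}{g(x)},\qquad
p(\theta)=\gamma-\inf_{c\in\calC}\ip{\lambda}{c},\qquad
H(\theta)=\E_P[\Phi(h_\theta)]-p(\theta).
\]
The function $p$ takes values in $(-\infty,\infty]$ and is convex, lower semicontinuous, and positively homogeneous. Since $\Phi(r)\le r$, the objective $H$ is well defined in $[-\infty,\infty)$. The dual domain comes in an open and a closed version:
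\[
\calL^\circ=\{\theta:h_\theta>-b\text{ on }\calX\},\qquad
\calL=\{\theta:h_\theta\ge-b\text{ on }\calX\}.
\]

Every feasible $Q$ satisfies $\E_Q[h_\theta]\le p(\theta)$. Our first result is a converse for measures that may have too little mass.

\begin{lemma}[Completion]\label{lem:complete}
Let $w\ge0$ be $P$-integrable, and suppose that $\E_P[wh_\theta]\le p(\theta)$ whenever $h_\theta\ge0$ on $\calX$. Then $q=1-\E_P[w]$ is nonnegative, and $wP+qR$ is feasible for some finitely supported $R\in\calP(\calX)$.
\end{lemma}

The proof is a single separation in $\R^J$ (Appendix~\ref{app:complete}). With this lemma in hand, it remains to find a good density $w$.

\begin{theorem}\label{thm:dual}
Let $P\in\calP(\calX)$, let $g$ be continuous, and let $\calC$ be nonempty, closed, and convex. Then
\[
\inf_{Q\in\calQ}D_f(P,Q)=\sup_{\theta\in\calL^\circ}H(\theta)=\sup_{\theta\in\calL}H(\theta).
\]
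If this value is finite, the infimum is attained by a measure $wP+qR$ with $R$ finitely supported.
\end{theorem}

\emph{Proof outline.} We maximize $H$ over compact sets that exhaust $\calL^\circ$. The maximizers $\theta_k$ give densities $w_k=\Phi'(h_{\theta_k})$, and a subsequence of these converges pointwise. By Fatou's lemma, the first-order conditions pass to the limit $w$. They yield both the hypothesis of Lemma~\ref{lem:complete} and the bound on the divergence. The details are in Appendix~\ref{app:thm-dual}.

\begin{remark}
Taking $g(x)=x$ and $\calC=\{\mu\}$ gives Theorem~2.7 of SA, including the case $b=\infty$. Indeed, their dual domain consists of the $\theta\in\calL$ for which $\Phi(h_\theta)$ is finite everywhere. By Fact~\ref{fact:phi}, it lies between $\calL^\circ$ and $\calL$.
\end{remark}

\subsection{Relative Entropy with General Constraints}

For relative entropy we have $\ft(w)=-\log w$, $b=0$, and $\Phi(r)=1+\log r$ for $r\ge0$. Theorem~\ref{thm:dual} then reads as follows.

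\begin{corollary}\label{cor:kl}
For continuous $g$ and nonempty closed convex $\calC$,
\[
\inf_{Q\in\calQ}\KL(P,Q)=\sup_{(\lambda,\gamma):\ \gamma\ge\ip{\lambda}{g}\text{ on }\calX}
\Big\{\E_P\big[\log(\gamma-\ip{\lambda}{g(X)})\big]+1-\gamma+\inf_{c\in\calC}\ip{\lambda}{c}\Big\}.
\]
\end{corollary}

This contains Theorem~3.7 of SA. They also require $g$ to be Lipschitz, $\calC$ to be compact, and $\calC$ to meet the interior of $\calM=\operatorname{conv}g(\calX)$.

\begin{remark}\label{rem:shortcut}
Under the last of these hypotheses, the nontrivial inequality ``$\le$'' follows from Lemma~\ref{lem:complete} without any subsequence. Suppose that $\calM$ contains a ball of radius $\rho>0$ around $m\in\calC$. Then $h_\theta\ge0$ implies $\rho\|\lambda\|_2\le\gamma-\ip{\lambda}{m}\le p(\theta)$, so the convex set $S=\{\theta:h_\theta\ge0,\ p(\theta)\le1\}$ is compact. Fix $\epsilon>0$, let $\theta^*=(\lambda^*,\gamma^*)$ maximize $\E_P[\log(\epsilon+h_\theta)]$ over $S$, and put $w=1/(\epsilon+h_{\theta^*})$. Differentiating toward $\theta\in S$ gives $\E_P[wh_\theta]\le\E_P[wh_{\theta^*}]\le1$. After rescaling $\theta$, this is the hypothesis of Lemma~\ref{lem:complete}. So there is a feasible $Q\ge wP$, and
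\[
\KL(P,Q)\le\E_P[\log(\epsilon+h_{\theta^*})]\le H(\lambda^*,\gamma^*+\epsilon)+\epsilon .
\]
\end{remark}

\section{The Limiting Argument}\label{sec:limit}

The abstract theorem of SA applies to divergences that need not be $f$-divergences, so it requires its own proof. We list the hypotheses that we use, beginning with the primal side. Below, $B_\infty(x,r)$ is the closed ball of radius $r$ in the sup norm.

\begin{assumption}[Divergence and discretization]\label{as:primal}
The divergence $D$ takes values in $[0,\infty]$ and is jointly lower semicontinuous under weak convergence. It satisfies the data processing inequality $D(P\calK,Q\calK)\le D(P,Q)$ for Markov kernels $\calK$. For a sequence $\Delta_k\to0$ and $\Delta_k$-covers $V_k$ of $\calX$, the kernels $\calK_k(\cdot\mid x)$ are supported on $V_k\cap B_\infty(x,\Delta_k)$.
\end{assumption}

Put $P_k=P\calK_k$ and $\eta_k=\sup\{\|g(x)-g(x')\|_\infty:\|x-x'\|_\infty\le\Delta_k\}$, so that $\eta_k\to0$. The discretized values are
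\[
I_k=\inf\{D(P_k,Q):Q\in\calP(V_k),\ \E_Q[g(X)]\in\calC+B_\infty(0,\eta_k)\}.
\]
Each of these problems is assumed to have a concave dual. We write $H_k(\theta)$ for the objective that SA denote by $H_k(\theta,P_k)$.

\begin{assumption}[Dual objectives]\label{as:dual}
We have $I_k=\sup_{\Theta_k}H_k$, where the sets $\Theta_k\subset\R^n$ are compact and convex with a common point $\theta_0$, and $H_k:\Theta_k\to[-\infty,\infty)$ is concave. For each $t\in(0,1)$, the function $H_k$ is finite on $\Theta_k^{(t)}=t\theta_0+(1-t)\Theta_k$, and
\[
|H_k(\theta)-H_k(\theta')|\le\omega_t(\|\theta-\theta'\|_2)\qquad\text{for all }k\text{ and all }\theta,\theta'\in\Theta_k^{(t)}.
\]
Here $\omega_t$ is nondecreasing, and $\omega_t(r)\to0$ as $r\downarrow0$.
\end{assumption}

The last assumption compares these objectives on a common domain. Let $\Pi_k$ be the Euclidean projection onto $\Theta_k$.

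\begin{assumption}[Dual limits]\label{as:limit}
There is a compact convex set $\Theta\ni\theta_0$ whose Hausdorff distance $s_k$ from $\Theta_k$ tends to zero. For each $t\in(0,1)$, the functions $F_{k,t}$ on $\Theta^{(t)}=t\theta_0+(1-t)\Theta$ defined by
\[
F_{k,t}\big(t\theta_0+(1-t)z\big)=H_k\big(t\theta_0+(1-t)\Pi_kz\big),\qquad z\in\Theta,
\]
have a finite limit as $k\to\infty$ at every point of a dense subset of $\Theta^{(t)}$.
\end{assumption}

\begin{theorem}\label{thm:limit}
Under Assumptions~\ref{as:primal}--\ref{as:limit}, the following statements hold.
\begin{enumerate}
\item $I_k\to I$.
\item For each $t\in(0,1)$, the functions $F_{k,t}$ converge uniformly on $\Theta^{(t)}$ to a (necessarily unique) continuous function $H^{(t)}$.
\item $I$ is finite, and $I=\lim_k\sup_{\Theta_k}H_k=\sup_{t\in(0,1)}\max_{\Theta^{(t)}}H^{(t)}$. More precisely, with $a_0=\lim_kH_k(\theta_0)\in\R$,
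\begin{equation}\label{eq:sandwich-limit}
ta_0+(1-t)I\;\le\;\max_{\Theta^{(t)}}H^{(t)}\;\le\;I .
\end{equation}
\item If $H:\Theta\to[-\infty,\infty)$ is concave and equals $H^{(t)}$ on $\Theta^{(t)}$ for every $t$, then $I=\sup_\Theta H$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:thm-limit}, rests on the inequality
\begin{equation}\label{eq:sandwich}
tH_k(\theta_0)+(1-t)I_k-\omega_t(s_k)\;\le\;\max_{\Theta^{(t)}}F_{k,t}\;\le\;I_k .
\end{equation}
For fixed $t$, every term in it converges as $k\to\infty$, so no limits have to be interchanged.

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:limit} contains Theorem~3.6 of SA. They further assume that $\theta_0$ is an interior point, and that $H_k$ is an expectation plus a deterministic term, with uniform boundedness and Lipschitz conditions on these pieces. Two points in their statement need comment.

First, they use $\omega_t(r)\to0$ without stating it. Nothing is lost by stating it, since it can be deduced from their other hypotheses (Appendix~\ref{app:modulus}).

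Second, the concavity of $H$ in part~4 is assumed in their proof but omitted from their statement. Some such condition is necessary. For example, if $I=0$, $\theta_0=0$, and $H_k\equiv0$ on $\Theta_k=\Theta=[-1,1]$, then the indicator of $\{1\}$ agrees with every $H^{(t)}$ but has supremum $1$.
\end{remark}

\section{Conclusion and Future Work}

The explicit dual formulas for~\eqref{eq:primal} follow from a first-order condition, once the missing mass is accounted for. When a divergence is accessible only through discretized duals, the single inequality~\eqref{eq:sandwich} carries those duals to the limit.

In the proof of Theorem~\ref{thm:dual}, the domain matters only through the compactness of $g(\calX)$. For unbounded constraints, the set $\calM$ need not be closed, and the completion step can fail. It would be interesting to combine our argument with the treatment of unbounded constraints by \citet{ds}, in order to cover general $f$-divergences on $\R^K$.

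\appendix

\section{Additional Background}\label{app:background}

We quote two textbook results, and then prove two known elementary facts.

\begin{fact}[Separation; \citealp{r70}, Theorem~17.2 and Corollary~11.4.2]\label{fact:sep}
The convex hull of a compact subset of $\R^J$ is compact. If $A,\calC\subset\R^J$ are disjoint nonempty convex sets, with $A$ compact and $\calC$ closed, then $\max_{a\in A}\ip{\lambda}{a}<\inf_{c\in\calC}\ip{\lambda}{c}$ for some $\lambda$.
\end{fact}

\begin{fact}[Prokhorov; \citealp{bill}, Theorem~5.1]\label{fact:prokhorov}
Every sequence in $\calP(\calX)$ has a weakly convergent subsequence.
\end{fact}

\begin{fact}[Pointwise selection; \citealp{geyer}]\label{fact:select}
Every sequence $(v_k)$ in a Euclidean space has a subsequence along which $\ip{v_k}{y}$ converges in $[-\infty,\infty]$ for all $y$.
\end{fact}

\begin{proof}
We use induction on the dimension. The claim is clear if $(v_k)$ has a bounded subsequence. Otherwise, pass to a subsequence with $v_k/\|v_k\|_2\to u$. Then $\ip{v_k}{y}\to\pm\infty$ whenever $\ip{u}{y}\ne0$. For $y\in u^\perp$, apply the induction hypothesis to the projections of the $v_k$ onto $u^\perp$.
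\end{proof}

\begin{fact}\label{fact:phi}
We have $\ft(w)/w\to b$ as $w\to\infty$, and $\ft(w+v)\le\ft(w)+bv$ for $w,v\ge0$. On $(-b,\infty)$, the function $\Phi$ is finite, its derivative $\Phi'\ge0$ is continuous and nonincreasing, and $\Phi(r)=\ft(\Phi'(r))+r\Phi'(r)$.
\end{fact}

\begin{proof}
Since $\ft(w)/w=f(1/w)\to b$, no chord of the convex function $\ft$ has slope above $b$. For $r>-b$, the strictly convex function $\ft(w)+rw$ tends to $\infty$ with $w$, so it has a unique minimizer $w(r)\ge0$. Minimality gives
\[
w(r')(r'-r)\le\Phi(r')-\Phi(r)\le w(r)(r'-r).
\]
Thus $w(\cdot)$ is nonincreasing. Its one-sided limits at $r$ are also minimizers, so it is continuous by uniqueness. The display then shows that $\Phi'(r)=w(r)$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:dual}}\label{app:dual}

\subsection{Proof of Lemma~\ref{lem:complete}}\label{app:complete}

Taking $h_\theta\equiv1$ gives $q\ge0$. Each point of $\calM=\operatorname{conv}g(\calX)$ equals $\E_R[g]$ for a finitely supported $R$. So it suffices to show that the compact convex set $\E_P[wg]+q\calM$ meets $\calC$. If it does not, Fact~\ref{fact:sep} gives a $\lambda$ such that
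\[
\ip{\lambda}{\E_P[wg]}+q\gamma<\inf_{c\in\calC}\ip{\lambda}{c},\qquad\text{where}\quad\gamma=\max_{x\in\calX}\ip{\lambda}{g(x)}.
\]
Then $\theta=(\lambda,\gamma)$ satisfies $h_\theta\ge0$ and $\E_P[wh_\theta]=(1-q)\gamma-\ip{\lambda}{\E_P[wg]}>p(\theta)$, a contradiction. \hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:dual}}\label{app:thm-dual}

If $Q$ is feasible with $D_f(P,Q)<\infty$, and $\theta\in\calL$, then
\[
D_f(P,Q)+p(\theta)\ge D_f(P,Q)+\E_Q[h_\theta]
=\E_P[\ft(W)+Wh_\theta]+\int(b+h_\theta)\,dQ_\perp\ge\E_P[\Phi(h_\theta)].
\]
Hence $d:=\sup_{\calL^\circ}H\le\sup_{\calL}H\le\inf_{\calQ}D_f(P,\cdot)$. We may therefore assume that $d<\infty$, and it remains to construct a feasible $Q$ with $D_f(P,Q)\le d$.

\paragraph{Step 1: First-order conditions.}
The compact convex sets $\calL_k=\{\theta:\|\theta\|_2\le k,\ h_\theta\ge-b+1/k\text{ on }\calX\}$ increase to $\calL^\circ$. On $\calL_k$, the values of $h_\theta$ stay in a compact subset of $(-b,\infty)$. So, by Fact~\ref{fact:phi}, $\E_P[\Phi(h_\theta)]$ is continuous there and can be differentiated under the integral. For large $k$, the set $\calL_k$ contains a point $(0,\gamma)$, at which $H$ is finite. Being upper semicontinuous, $H$ then attains a finite maximum over $\calL_k$ at some $\theta_k$.

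Put $w_k=\Phi'(h_{\theta_k})$. Moving from $\theta_k$ toward $\theta\in\calL_k$ and using the convexity of $p$, we get
\[
\E_P[w_k(h_\theta-h_{\theta_k})]\le p(\theta)-p(\theta_k).
\]
Adding $\E_P[\Phi(h_{\theta_k})]=\E_P[\ft(w_k)+w_kh_{\theta_k}]$ to both sides gives
\begin{equation}\label{eq:foc}
\E_P[\ft(w_k)+w_kh_\theta]\le H(\theta_k)+p(\theta)\le d+p(\theta)\qquad\text{for all }\theta\in\calL_k .
\end{equation}

\paragraph{Step 2: A pointwise limit.}
By Fact~\ref{fact:select}, we may pass to a subsequence along which $h_{\theta_k}(x)=\ip{\theta_k}{(-g(x),1)}$ converges in $[-b,\infty]$ for every $x$. Since $\Phi'$ is continuous and monotone, $w_k$ converges pointwise to some $w:\calX\to[0,\infty]$.

Fix $\theta\in\calL^\circ$. The integrands in~\eqref{eq:foc} are bounded below by $\Phi(\min_\calX h_\theta)>-\infty$. They tend to $\ft(w)+wh_\theta$ where $w$ is finite. They tend to $\infty$ elsewhere, because $\ft(u)/u\to b>-h_\theta$ as $u\to\infty$. By Fatou's lemma, $w$ is finite $P$-almost surely (take $h_\theta$ constant), and
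\begin{equation}\label{eq:foc-limit}
\E_P[\ft(w)+wh_\theta]\le d+p(\theta)\qquad\text{for all }\theta\in\calL^\circ .
\end{equation}
For $r>-b$ we have $\ft(w)+(r+1)w\ge\Phi(r)+w$. So~\eqref{eq:foc-limit} with $h_\theta\equiv r+1$ shows that $w$ and $\ft(w)$ are both integrable.

\paragraph{Step 3: Completion.}
Let $q=1-\E_P[w]$. Take real numbers $a<b$ and $s\ge0$, and any $\theta=(\lambda,\gamma)$ with $h_\theta\ge0$ and $p(\theta)<\infty$. Applying~\eqref{eq:foc-limit} at $(s\lambda,s\gamma-a)\in\calL^\circ$ gives
\[
\E_P[\ft(w)]+aq+s\big(\E_P[wh_\theta]-p(\theta)\big)\le d .
\]
Letting $s\to\infty$ verifies the hypothesis of Lemma~\ref{lem:complete}. Hence $q\ge0$, and some $Q=wP+qR$ is feasible. Taking $s=0$ and $a\uparrow b$ gives $\E_P[\ft(w)]+bq\le d$; in particular, $q=0$ if $b=\infty$. Finally, write $qR=vP+Q_\perp$. By Fact~\ref{fact:phi},
\[
D_f(P,Q)=\E_P[\ft(w+v)]+b\,Q_\perp(\calX)\le\E_P[\ft(w)]+bq\le d .
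\]
This proves both the identity and the attainment. \hfill\qedsymbol

\section{Deferred Proofs from Section~\ref{sec:limit}}\label{app:limit}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:thm-limit}

\paragraph{Part 1.}
If $Q$ is feasible, then $Q\calK_k$ is feasible for $I_k$, so data processing gives $I_k\le I$. Conversely, let $a>\liminf_kI_k$. Along a subsequence, there are $Q_k$ feasible for $I_k$ with $D(P_k,Q_k)<a$, and by Fact~\ref{fact:prokhorov} we may assume that they converge weakly to some $Q$. This $Q$ is feasible, because $g$ is continuous, $\calC$ is closed, and $\eta_k\to0$. Also $P_k\to P$ weakly, because $\calK_k$ moves points by at most $\Delta_k$. Lower semicontinuity gives $I\le D(P,Q)\le a$.

\paragraph{Part 2.}
Since $\Pi_k$ is nonexpansive, each $F_{k,t}$ has modulus of continuity $\omega_t$. Given $\delta>0$, choose a finite $\delta$-net $N$ of $\Theta^{(t)}$ inside the dense set of Assumption~\ref{as:limit}. Then
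\[
\sup_{\Theta^{(t)}}|F_{k,t}-F_{l,t}|\le2\omega_t(\delta)+\max_N|F_{k,t}-F_{l,t}|,
\]
so the continuous functions $F_{k,t}$ are uniformly Cauchy. In particular, $H_k(\theta_0)=F_{k,t}(\theta_0)$ has a finite limit $a_0=H^{(t)}(\theta_0)$, which does not depend on $t$.

\paragraph{Part 3.}
The upper bound in~\eqref{eq:sandwich} holds because every value of $F_{k,t}$ is a value of $H_k$. For the lower bound, take $y\in\Theta_k$, and choose $z\in\Theta$ with $\|z-y\|_2\le s_k$. Then $\|\Pi_kz-y\|_2\le s_k$ as well. The modulus of continuity and concavity give
\[
F_{k,t}\big(t\theta_0+(1-t)z\big)\ge H_k\big(t\theta_0+(1-t)y\big)-\omega_t(s_k)
\ge tH_k(\theta_0)+(1-t)H_k(y)-\omega_t(s_k).
\]
Taking the supremum over $y$ proves~\eqref{eq:sandwich}. By parts~1 and~2, letting $k\to\infty$ gives~\eqref{eq:sandwich-limit}, which also shows that $I<\infty$. Now let $t\downarrow0$.

\paragraph{Part 4.}
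Part~3 gives $\sup_\Theta H\ge I$. Conversely, for $z\in\Theta$, concavity and~\eqref{eq:sandwich-limit} give
\[
ta_0+(1-t)H(z)\le H^{(t)}\big(t\theta_0+(1-t)z\big)\le I .
\]
Letting $t\downarrow0$ yields $H(z)\le I$. \hfill\qedsymbol

\subsection{Details of Remark~\ref{rem:compare}}\label{app:modulus}

The hypotheses of SA provide a ball of radius $2\rho>0$ around $\theta_0$ inside $\Theta$, and constants $B_t$ with $|H_k|\le B_t$ on $\Theta_k^{(t)}$ for all $k$. Discard the finitely many $k$ with $s_k>\rho$, which does not affect any conclusion. Comparing support functions shows that $\Theta_k$ contains the ball of radius $\rho$ around $\theta_0$. By convexity, $\Theta_k^{(t/2)}$ then contains every point within distance $t\rho/2$ of $\Theta_k^{(t)}$.

Given distinct $\theta,\theta'\in\Theta_k^{(t)}$, extend the segment from $\theta$ to $\theta'$ by a further length $t\rho/2$, to a point $\theta''$. Concavity gives
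\[
\frac{H_k(\theta)-H_k(\theta')}{\|\theta-\theta'\|_2}\le\frac{H_k(\theta')-H_k(\theta'')}{t\rho/2}\le\frac{4B_{t/2}}{t\rho}.
\]
Hence Assumption~\ref{as:dual} holds with $\omega_t(r)=4B_{t/2}\,r/(t\rho)$. \hfill\qedsymbol

\end{document}
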